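\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{assumption}{Assumption}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Slip}{\mathrm{Slip}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{The Price of Adaptive Liquidity in Arbitrage-Free Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction market that expects $T$ trades of bounded size can use a subsidy $B$ to hold total slippage to $O(T/B)$. We show that this trade-off collapses when the market must adapt its liquidity to an unknown number of trades while admitting no arbitrage from any history, and we determine the trade-off that replaces it. Consider a binary market with trades of size at most one, and count fees as slippage. If the loss after $T$ trades may be $K\sqrt T$, the least worst-case slippage attainable for all large $T$ is $(\sqrt{2\pi}+o(1))\sqrt T/\ln^2K$ as $K\to\infty$. If the loss may be $T^\alpha$ with $1/2<\alpha<1$, it is $\sqrt T/\ln^2T$ times the sharp constant $\sqrt{8\pi}/(2\alpha-1-\ln 2\alpha)$, and no sublinear loss gives a better order. Both results follow from one integral test for regular slippage and loss budgets. The lower bound holds for all history-dependent market makers. A mixture of liquidity regimes with a new fee scheme attains it. With $d$ outcomes, our bounds match up to a factor $\lceil\log_2d\rceil$.
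\end{abstract}

\section{Introduction and Related Work}

An automated market maker elicits information about a future event by standing ready to trade securities on it \cite{hanson}. Its liquidity decides who pays for this service. In a thin market traders pay, through slippage. In a deep market the sponsor pays, through exposure to loss. For a fixed cost function the exchange rate is well understood: a logarithmic market scoring rule (LMSR) with worst-case loss $B$ charges slippage $O(1/B)$ on each unit trade.

The right liquidity depends on how much trading there will be, and the sponsor rarely knows this in advance. Nueve, Nguyen, Frongillo, and Waggoner \cite{nueve} therefore propose to learn it. They mix several liquidity regimes, update the weights online, and charge a fee that stops traders from exploiting the updates. Their regret bound concerns a signal that combines slippage and liability. It assumes that the fees and other distortions stay small, and they leave open how the signal relates to direct economic objectives. Behind their proposal lies a question about all mechanisms. In money actually paid and lost, can a market that learns its liquidity do about as well as one that was tuned in advance?

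We answer this question for the simplest form of uncertainty, an unknown number of trades. The sponsor accepts a loss $B(T)$ after $T$ trades, so that a large subsidy is at risk only in a market that turns out to be busy. In return it wants total slippage, including fees, to be at most $S(T)$. Experience with online learning suggests that an unknown horizon should cost a constant factor. That is true if arbitrage is tolerated. Table~\ref{tab} shows that it is far from true otherwise.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & loss $K\sqrt T$, $K\to\infty$ & loss $T^\alpha$, $\frac12<\alpha<1$\\
\midrule
$T$ known, no arbitrage & $O(\sqrt T/K)$ & $O(T^{1-\alpha})$\\
$T$ unknown, arbitrage allowed & $O(\sqrt T/K)$ & $O(T^{1-\alpha})$\\[3pt]
$T$ unknown, no arbitrage (this paper) &
$\dfrac{\sqrt{2\pi}+o(1)}{\ln^2K}\sqrt T$ &
$\dfrac{\sqrt{8\pi}}{2\alpha-1-\ln2\alpha}\cdot\dfrac{\sqrt T}{\ln^2T}$\\
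\bottomrule
\end{tabular}
\caption{Worst-case total slippage in a binary market with trades of size at most one. The entries in the last row are sharp thresholds.}
\label{tab}
\end{table}

The obstruction is that a market must honor its past. After selling $y$ shares, it cannot quote much more than their average price, or a trader could sell them back at a profit. With slippage $\eps\sqrt T$, we show that around time $n$ the quote can stay above this average by only about $\eps\ln(y/\sqrt n)$. The average therefore climbs by about $\eps\ln^2(y/\sqrt n)$ over $y$ shares. It has to cross the whole price range before the loss budget runs out.

We make three contributions. We prove this lower bound for every history-dependent market maker, assuming neither a cost function nor a form for the fees. We construct a market maker that attains it in binary markets, with the same constant and with convex, differentiable payments. Finally, we deduce the optimal value of a weighted sum of slippage and final liability when slippage has a large weight $\lambda$. It is asymptotic to $\sqrt{2\pi T}\,\lambda/\ln^2\lambda$, whereas an LMSR tuned in hindsight achieves $\sqrt{\lambda T}$.

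\paragraph{Related work.}
The static trade-off between liquidity and loss is studied in \cite{chenpennock,acv}, and its link to regret in \cite{chenvaughan}. Markets that deepen as trading proceeds appear in \cite{othmansandholm,othman,livaughan,vpm}. Abernethy et al.\ \cite{vpm} also prove an impossibility theorem for history-dependent market makers, which concerns five qualitative properties. We ask for rates, and we let the subsidy grow. Liquidity is changed at a fixed price in \cite{bhaskara} and is scheduled to control expected loss under a diffusion model in \cite{moallemi}. Cotton \cite{cotton} determines the proportional fee that removes arbitrage from a fixed cost function. That time-varying price impact can create profitable round trips is known in market microstructure \cite{huberman,fruth}. We know of no earlier determination of the least slippage needed to exclude such round trips under a growing loss budget.

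In a binary market, slippage plus loss equals the regret of the quotes in a two-expert problem. The optimal regret for two experts is $\sqrt{T/2\pi}$ asymptotically when the horizon is known \cite{cover}, and about $0.653\sqrt T$ when it is not \cite{harvey}. These results bound the sum. They give no lower bound on slippage once the loss budget is a large multiple of $\sqrt T$.

Our construction uses several known ideas. Mixing liquidity regimes and paying for changes with a fee is the approach of \cite{nueve}. Our pools are projected online gradient descent \cite{zinkevich}, also known as the stop operators of hysteresis theory \cite{brokate}. Our buffers adapt the hedge of a lookback option \cite{goldman}, using a heat-equation potential as in \cite{harvey}. Repeatedly combining two algorithms with a two-expert algorithm is a standard device; see, for example, \cite{daniely}.

\section{Background: Market Makers and Adaptive Budgets}

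\subsection{History-Dependent Market Makers}

Let $\mathcal O$ be a set of $d$ outcomes with payoff vectors $\rho(o)$, not all equal. In round $t$ a trader buys a bundle $r_t$, and the inventory becomes $q_t=q_{t-1}+r_t$, with $q_0=0$. The \emph{size} of a bundle $r$ is $\max_o\rho(o)\cdot r-\min_o\rho(o)\cdot r$. The \emph{binary market} has one security, which pays $0$ or $1$. Its trades are real numbers, of size $|r|$. We write $x_+=\max(x,0)$.

\begin{definition}[Market maker]
In each round $t$, a market maker posts a quote $p_t\in\mathrm{conv}\,\rho(\mathcal O)$ and a payment function satisfying $\Pay_t(r)\ge p_t\cdot r$ for all $r$. Both may depend arbitrarily on $r_1,\dots,r_{t-1}$. Its revenue over rounds $s+1,\dots,t$ is $\Rev(s,t]=\sum_{s<u\le t}\Pay_u(r_u)$.
\end{definition}

This covers cost-function markets and the mixtures of \cite{nueve}, with fees included in the payment. As in \cite{acv,vpm}, no trader may be able to make a sure profit, whenever that trader arrives.

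\begin{axiom}[No arbitrage]\label{ax}
For every trade sequence and all $s<t$, we have $\Rev(s,t]\ge\min_o\rho(o)\cdot(q_t-q_s)$.
\end{axiom}

\subsection{Slippage, Loss, and the Static Trade-off}

The costs borne by the traders and by the sponsor are
\[
\Slip_T=\sum_{t\le T}\bigl(\Pay_t(r_t)-p_t\cdot r_t\bigr),
\qquad
\Loss_T=\max_o\rho(o)\cdot q_T-\Rev(0,T].
\]
For a cost-function market, each term of $\Slip_T$ is the usual Bregman divergence.

The binary LMSR with parameter $b$ has $\Loss_T\le b\ln2$, and $\Slip_T\le T/(8b)$ on trades of size at most one. This gives the first row of Table~\ref{tab}. On independent fair $\pm1$ trades, every binary market maker has
\[
\E[\Slip_T+\Loss_T]=\E(q_T)_+\sim\sqrt{T/2\pi}.
\]
So any design whose loss is bounded independently of $T$, including that of \cite{nueve}, has worst-case slippage at least $(1-o(1))\sqrt{T/2\pi}$. To do better, the subsidy must grow.

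\subsection{Adaptive Liquidity as a Feasibility Problem}

\begin{definition}[Feasible budgets]
A pair of functions $(S,B)$ is \emph{feasible} if there are a market maker satisfying Axiom~\ref{ax} and a time $T_0$ such that $\Slip_T\le S(T)$ and $\Loss_T\le B(T)$ for every $T\ge T_0$ and every sequence of trades of size at most one.
\end{definition}

\begin{assumption}[Regular budgets]\label{reg}
The functions $S$ and $B$ are nondecreasing on $[1,\infty)$, and $\sqrt t\le B(t)=o(t)$. Moreover $S(t)=\eps(t)\sqrt t$, where $\eps$ is positive and nonincreasing and $\eps(2t)/\eps(t)\to1$.
\end{assumption}

With $\ln_+x=(\ln x)_+$, define
\[
\Lambda(n,X)=\frac1{\sqrt{2\pi}}\int_n^\infty\eps(t)\,\ln_+\!\frac{X}{\sqrt t}\,\frac{dt}t,
\qquad
\underline\Lambda=\liminf_{n\to\infty}\Lambda(n,B(n)),
\]
where $n$ runs over the integers. Informally, $\Lambda(n,X)$ is how far $X$ shares can reliably move the price at time $n$ without creating arbitrage later. Our main theorem says that feasibility depends on whether $B(n)$ shares can move it from $0$ to $1$.

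\begin{theorem}[Integral test]\label{main}
For every $\delta\in(0,1)$ there is an $\eps_0>0$ such that the following hold whenever $(S,B)$ satisfies Assumption~\ref{reg} and $\lim_t\eps(t)<\eps_0$.
\begin{enumerate}
\item[(i)] If $\underline\Lambda\le1-\delta$, then $(S,B)$ is infeasible in every market.
\item[(ii)] If $\underline\Lambda\ge(1+\delta)\lceil\log_2d\rceil$, then $(S,B)$ is feasible in every market with $d$ outcomes.
\end{enumerate}
In particular, regular budgets with $S(T)=o(\sqrt T)$ are feasible in the binary market if $\underline\Lambda>1$ and infeasible if $\underline\Lambda<1$.
\end{theorem}

Sections~\ref{mech} and~\ref{props} give the mechanism for (ii). Section~\ref{limits} gives the lower bound and the consequences. The proofs are in the appendices.

\section{Adaptive Liquidity via Pools and Buffers}\label{mech}

We first treat the binary market. The mechanism averages two kinds of components, each of which sees every trade. Pools move the price and are deepened from time to time, which creates arbitrage. Buffers earn just enough on large round trips to cancel it. Fix a parameter $R\ge10$ and put $\kappa=1+10/R$.

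\paragraph{Pools.}
A \emph{pool} of depth $W$ keeps a price $z\in[0,1]$, quotes it, and charges
\[
\max_{z'\in[0,1]}\Bigl\{z'r-\tfrac W2(z'-z)^2\Bigr\}.
\]
Its new price is the maximizer, which is $z+r/W$ clipped to $[0,1]$. When a pool is closed, its \emph{closing price} is its price after its last trade.

\paragraph{Buffers.}
A \emph{buffer} has a maturity $\tau\in\mathbb N$ and keeps a state $y\in[-w,w]$, where $w=R\sqrt\tau$. With $Z$ standard normal, define for $k\ge0$
\begin{gather*}
Q(y)=2\sum_{j\ge0}\bigl(|y|-(2j+1)w\bigr)_+,\qquad v_k(y)=\E\,Q(y+\sqrt kZ),\\
\Psi_k(y)=\begin{cases}v_k(y)-v_k(w),&|y|\le w,\\ |y|-w,&|y|>w.\end{cases}
\end{gather*}
For $k\ge1$, the derivative $\Psi_k'$ increases continuously from $-1$ to $1$ on $[-w,w]$ (Lemma~\ref{potential}). In round $t\le\tau$, with $k=\tau-t+1$, the buffer quotes $\frac12(1+\Psi_k'(y))$ and charges
\[
\tfrac12\bigl[r+\Psi_k(y+r)-\Psi_{k+1}(y)\bigr].
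\]
Its new state is $y+r$ clipped to $[-w,w]$. In round $\tau$ it also charges a fee $1+3\sqrt\tau/R$ and then closes. Its closing price is defined to be $\frac12$.

A buffer sells at price $1$ during a long run of purchases and buys at price $0$ during a long run of sales. Relative to its closing price, it thus earns about $|x|/2$ on a large net trade $x$. Almost none of this is slippage, because the quote moves together with the execution price.

\paragraph{The mixture.}
A \emph{cell} is a pair $(\tau,\ell)$, consisting of a maturity $\tau\in\mathbb N$ and a \emph{level} $\ell$, of one of two types:
\begin{itemize}
\item if $\ell\ge R^3\sqrt\tau$, it stands for a pool of depth $\ell$ that closes after round $\tau$;
\item if $e^{-2\kappa}\sqrt\tau/R\le\ell\le\sqrt\tau/R$, it stands for a buffer of maturity $\tau$.
\end{itemize}
Give the cells of maturity $\tau$ the measure $\gamma_\tau\,d\ell/\ell$, where
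\[
\gamma_\tau=\frac{\eps(\tau)}{(1+25/R)\sqrt{2\pi}\,\tau}.
\]
The buffers of maturity $\tau$ then have total mass $2\kappa\gamma_\tau$. The mass of $\{\tau\ge t,\ \ell\le b\}$ is finite, continuous in $b$, and tends to infinity with $b$. Let $b_t$ be the least $b$ at which it equals one, and put $\mathcal A_t=\{\tau\ge t,\ \ell\le b_t\}$. The sequence $b_t$ is increasing.

At $b=e^RR^3\sqrt t$, only maturities within a bounded multiple of $t$ contribute, so the mass is at most $\eps(1)$ times a constant depending on $R$. We assume in Sections~\ref{mech} and~\ref{props} that $\eps$ is as in Assumption~\ref{reg} and that $\eps(1)$ is small enough, in terms of $R$, to make this less than one. Then
\begin{equation}\label{wide}
b_t\ge e^RR^3\sqrt t\qquad\text{for all }t.
\end{equation}

A \emph{thread} is the following randomized market maker.
\begin{enumerate}
\item Draw a cell from $\mathcal A_1$, and open its component with quote $\frac12$.
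\item Run the component through its maturity, say round $t$.
\item Draw a cell from the normalized measure on $\mathcal A_{t+1}\setminus\mathcal A_t$, independently of the past. Open its component with quote equal to the previous closing price, and return to step 2.
\end{enumerate}
The sets $\mathcal A_t\setminus\mathcal A_{t+1}$ and $\mathcal A_{t+1}\setminus\mathcal A_t$ have equal mass. By induction, the cell used in round $t$ is therefore distributed according to the measure on $\mathcal A_t$. The draws do not depend on the trades.

The \emph{pool--buffer market} is the deterministic market maker whose quote and payment are the expected quote and payment of a thread.

\section{Verification of Market Properties}\label{props}

\subsection{No Arbitrage under Deepening}

\begin{theorem}\label{noarb}
The pool--buffer market satisfies Axiom~\ref{ax}, for trades of any size.
\end{theorem}

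A trader who holds $x$ shares while a pool of depth $W$ is deepened gains at most about $\frac12\min(W,x^2/W)$. The pools that close in any one round have log-uniform depths, and
\[
\int_0^\infty\tfrac12\min(W,x^2/W)\,\frac{dW}W=|x|.
\]
Buffers of mass about $2\gamma_\tau$ can therefore insure pools of mass $\gamma_\tau$ at each of many logarithmic scales at once. Summing over depths and over maturities gives the two logarithms in $\Lambda$.

\subsection{Worst-Case Loss}

\begin{theorem}\label{loss}
For trades of any size and all $s<t$, the pool--buffer market satisfies
\[
\Rev(s,t]\ge(q_t-q_s)_+-60R^2b_t.
\]
Moreover, $b_t\le R^3X$ whenever $\Lambda(t,X)\ge1+25/R$.
\end{theorem}

The bound applies to every time window, so it also limits how much of its earlier earnings the sponsor can give back.

\subsection{Prices and Slippage}

\begin{theorem}\label{slip}
Each payment function of the pool--buffer market is convex and differentiable. Its derivative equals $p_t$ at $r=0$ and takes every value in $(0,1)$. There are numbers $\sigma_t$, independent of the trades, such that
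\[
0\le\Pay_t(r)-p_tr\le\sigma_t\max(1,|r|^3),
\qquad
\limsup_{t\to\infty}\frac{2\sqrt t\,\sigma_t}{\eps(t)}\le\frac{1+22/R}{1+25/R}<1.
\]
\end{theorem}

Slippage is thus small in every round. A trader whose belief differs from the quote by more than $\sigma_t$ has a unit trade with positive expected profit.

\subsection{More Than Two Outcomes}

Arrange the outcomes as the leaves of a binary tree of depth $D=\lceil\log_2d\rceil$. The leaf for $o$ quotes $\rho(o)$ and charges $\rho(o)\cdot r$. Each internal node runs its own pool--buffer market, with quote $z_t$ and payment $P_t$, on the difference between the charges of its children $0$ and $1$. The node quotes $(1-z_t)p^0_t+z_tp^1_t$ and charges
\[
\Pay^0_t(r)+P_t\bigl(\Pay^1_t(r)-\Pay^0_t(r)\bigr).
\]

\begin{theorem}\label{tree}
The root is a market maker that satisfies Axiom~\ref{ax} and has $\Loss_T\le60R^2Db_T$. On trades of size at most one, $\Slip_T\le D\,\eps(T)\sqrt T$ for all large $T$.
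\end{theorem}

\section{Limits on Learning Liquidity}\label{limits}

The lower bound uses only trades of $\pm1$, and it applies Axiom~\ref{ax} only to round trips.

\begin{theorem}\label{lower}
Let $(S,B)$ be regular and feasible in some market, with $\lim_t\eps(t)<1$, and let $\eta\in(0,\frac12)$. For all large $n$, with $X=\lceil4B(n)/\eta^2\rceil$,
\[
1-2\eta\le\Lambda(n,X)+C\,\eps(n)\Bigl(1+\ln\frac X{\sqrt n}\Bigr),
\]
where $C$ is an absolute constant.
\end{theorem}

One difficulty is that the budget is cumulative. A market maker can save slippage and spend it on a sudden price jump. Our trader prevents this by inserting, after each directional trade, a round trip that exhausts the savings. The trader drives the quote down to $\eta$ and then buys $X$ shares. A random-walk excursion bounds each quote along the way in terms of the average of the earlier ones.

Evaluating the integral gives the last row of Table~\ref{tab}. The three corollaries concern the binary market with trades of size at most one.

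\begin{corollary}[Square-root subsidies]\label{corK}
Let $\eps^*(K)$ be the infimum of the constants $\eps$ for which $(\eps\sqrt T,K\sqrt T)$ is feasible. Then $\eps^*(K)\sim\sqrt{2\pi}/\ln^2K$ as $K\to\infty$.
\end{corollary}

With a known horizon, doubling the subsidy halves the slippage bound. An adaptive market must replace $K$ by roughly $K^{\sqrt2}$ to get the same effect.

\begin{corollary}[Polynomial and sublinear subsidies]\label{corA}
Put $c_\alpha=\sqrt{8\pi}/(2\alpha-1-\ln2\alpha)$. For $\frac12<\alpha<1$, the pair $(c\sqrt T/\ln^2T,\ T^\alpha)$ is feasible if $c>c_\alpha$ and infeasible if $c<c_\alpha$. Every arbitrage-free market maker with worst-case loss $o(T)$ satisfies
\[
\limsup_{T\to\infty}\ \frac{\ln^2T}{\sqrt T}\sup_{r_1,\dots,r_T}\Slip_T\ \ge\ c_1=\frac{\sqrt{8\pi}}{1-\ln2},
\]
and this constant cannot be increased.
\end{corollary}

Finally, consider a hybrid objective in the spirit of \cite{nueve}. Ours uses realized payments and charges liability once, at the horizon. Define
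\[
V(\lambda)=\inf\ \limsup_{T\to\infty}\ \sup_{r_1,\dots,r_T}\frac{\lambda\,\Slip_T+(\Loss_T)_+}{\sqrt T},
\]
where the infimum is over arbitrage-free market makers.

\begin{corollary}[Hybrid objective]\label{corV}
$V(\lambda)\sim\sqrt{2\pi}\,\lambda/\ln^2\lambda$ as $\lambda\to\infty$.
\end{corollary}

On every trade sequence, the best LMSR in hindsight has objective at most $\min_b\{\lambda T/(8b)+b\ln2\}\le\sqrt{\lambda T}$. So every arbitrage-free way of learning liquidity is worse than the best fixed liquidity by a factor $\Omega(\sqrt\lambda/\ln^2\lambda)$ on some arbitrarily long sequences.

\section{Conclusion}

A subsidy that becomes available after a market opens is worth much less than one committed at the start. Under no arbitrage, raising the loss budget from $\sqrt T$ to $K\sqrt T$ reduces slippage by a factor of order $\ln^2K$ rather than $K$. For binary markets and regular budgets, a mixture of pools and buffers attains the asymptotically optimal constant.

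Several questions remain. For $d>2$ we do not know whether any dependence on $d$ is needed. Our payments are convex within each round, but we do not claim information incorporation across rounds. The mechanism averages over a continuum of schedules, and we have not studied how to compute it efficiently. Our guarantees are also worst-case over order flow, and the trade-off may be milder when traders follow an equilibrium model.

\appendix

\section{Proofs and Additional Results from Section 3}

A \emph{stretch} is a set of consecutive rounds. In this appendix, $\Rev$ is the revenue of one component over a stretch, and $x$ is the net trade in that stretch.

\begin{lemma}[Pools]\label{pool}
A pool of depth $W$ has slippage between $0$ and $r^2/(2W)$ on a trade $r$.
\begin{enumerate}
\item[(a)] If its price goes from $z$ to $z'$ over a stretch, then $\Rev\ge zx+\frac W2(z'-z)^2$.
\item[(b)] If its depth is raised between rounds with the price unchanged, ending at $W$, then $\Rev\ge x_+-W/2$.
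\end{enumerate}
\end{lemma}

\begin{proof}
The slippage bounds follow by taking $z'=z$ in the payment and by dropping the constraint on $z'$. The maximand is $W$-strongly concave. So in a round that moves the price from $z$ to $z'$, the payment is at least
\[
\theta r+\tfrac W2\bigl[(\theta-z')^2-(\theta-z)^2\bigr]\qquad\text{for every }\theta\in[0,1].
\]
For (a), sum this with $\theta$ equal to the initial price. For (b), sum by parts. Each squared distance lies in $[0,1]$, and the first depth and the later increments add up to $W$. Hence $\Rev\ge\theta x-W/2$. Now take $\theta\in\{0,1\}$.
\end{proof}

A single pool of depth $2B(t)$ in round $t$ thus has $\Loss_T\le B(T)$, and $\Slip_T\le\sum_{t\le T}1/(4B(t))$ on trades of size at most one. This gives the second row of Table~\ref{tab}.

\begin{lemma}[Buffer potentials]\label{potential}
For $k\ge1$, the function $\Psi_k$ is convex, differentiable, and $1$-Lipschitz. Its derivative is strictly increasing on $[-w,w]$, with $\Psi_k'(\pm w)=\pm1$. Moreover,
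\[
|y|-w\le\Psi_{k+1}(y)\le\Psi_k(y)\le(|y|-w)_+,
\qquad
\Psi_1(y)\ge(|y|-w)_+-1.
\]
For real $k>0$,
\begin{equation}\label{heat}
0<\tfrac12v_k''(y)\le\tfrac12v_k''(w)\le\frac1{\sqrt{2\pi k}}+\frac1{2w},
\qquad
\|v_k'''\|_\infty\le\frac4{\pi k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi_k$ be the centered normal density of variance $k$, and put $a=\pi^2k/(2w^2)$. Poisson summation gives
\[
v_k''(y)=2\sum_{j\in\mathbb Z}\varphi_k\bigl(y-(2j+1)w\bigr)
=\frac1w\sum_{j\in\mathbb Z}e^{-aj^2}\cos\frac{\pi j(y-w)}w .
\]
The first expression is positive and the second is largest at $y=w$. The remaining bounds in \eqref{heat} follow from
\[
\sum_{j\ge1}e^{-aj^2}\le\tfrac12\sqrt{\pi/a},
\qquad
\sum_{j\ge1}je^{-aj^2}\le\sum_{i\ge1}e^{-ai}\le1/a,
\]
where the second estimate groups the indices $(j-1)^2<i\le j^2$.

Since $v_k$ is even, integrating the Fourier series over $[0,w]$ gives $v_k'(\pm w)=\pm1$. Thus $\Psi_k$ extends $v_k-v_k(w)$ by its tangents at $\pm w$. This proves the first assertions and $\Psi_k(y)\ge|y|-w$.

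The heat equation $\partial_kv_k=\frac12v_k''$ and \eqref{heat} give $\partial_k\Psi_k\le0$. Also $\Psi_0(y)=(|y|-w)_+$. Finally, for $|y|\le w$,
\[
\Psi_1(y)\ge-v_1(w)=-\int_0^1\tfrac12v_k''(w)\,dk\ge-\sqrt{2/\pi}-\frac1{2w}\ge-1.\qedhere
\]
\end{proof}

\begin{lemma}[Buffers]\label{buffer}
Consider a stretch within the life of a buffer, and let $z$ be the quote in its first round.
\begin{enumerate}
\item[(a)] $\Rev\ge zx$ and $\Rev\ge x_+-w$.
\item[(b)] If the stretch ends at the maturity $\tau$, then $\Rev\ge\frac12x+\frac12(|x|-2w)_++3\sqrt\tau/R$.
\item[(c)] Apart from the closing fee, the slippage on a trade $r$ in a round with index $k$ lies between $0$ and
\[
\frac12\Bigl(\frac1{\sqrt{2\pi k}}+\frac1{2w}+\frac1k\Bigr)\max(1,|r|^3).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y,y'$ be the states before and after the stretch, and let $k\ge k'$ be the indices of its first and last rounds. Let $e_u$ be the amount removed by clipping in round $u$. The potential at the unclipped point equals its value at the clipped point plus $|e_u|$. The payments therefore telescope, and without the fee they total
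\[
\tfrac12\Bigl[x+\sum_u|e_u|+\Psi_{k'}(y')-\Psi_{k+1}(y)\Bigr]
\ \ge\ \tfrac12\bigl[x+\Psi_{k'}(y+x)-\Psi_k(y)\bigr].
\]
The inequality uses $y+x=y'+\sum_ue_u$, the Lipschitz property, and $\Psi_{k+1}\le\Psi_k$.

Convexity and $\Psi_{k'}\ge\Psi_k$ give $\Rev\ge zx$. The bounds $\Psi_k(y)\le0$ and $\Psi_{k'}(y+x)\ge|x|-2w$ give $\Rev\ge x_+-w$. For (b), use $\Psi_1(y+x)\ge(|x|-2w)_+-1$ and add the fee.

For (c), twice the slippage is $\Psi_k(y+r)-\Psi_{k+1}(y)-\Psi_k'(y)r$, which is nonnegative. Since $\Psi_k\le v_k-v_k(w)$ everywhere, it is at most
\[
\bigl[v_k(y+r)-v_k(y)-v_k'(y)r\bigr]-\bigl[v_{k+1}(y)-v_k(y)\bigr]+\bigl[v_{k+1}(w)-v_k(w)\bigr].
\]
Write $J=\|v_k'''\|_\infty$ and $h=1/\sqrt{2\pi k}+1/(2w)$. By Taylor's theorem, the first bracket is at most $\frac12v_k''(y)r^2+J|r|^3/6$. The second is $\E v_k(y+Z)-v_k(y)\ge\frac12v_k''(y)-J/3$, because $\E|Z|^3<2$. The third is at most $h$, by the heat equation and \eqref{heat}. As $0<\frac12v_k''(y)\le h$, the total is at most $(h+J/2)\max(1,|r|^3)$. Finally, $J/2\le1/k$.
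\end{proof}

\section{Proofs and Additional Results from Section 4}

Fix a realization of a thread and a trade sequence. A cell drawn after round $t$ has level above $b_t$, so levels increase along the thread. By \eqref{wide}, a buffer cell $(\tau,\ell)$ has
\[
R^2\ell\le w\le e^4R^2\ell,\qquad w\le b_\tau/R^2 .
\]
For a cell of the thread with level $\ell$, let $\zeta=b_{\tau'}$, where $\tau'$ is the maturity of the last buffer before it. Put $\zeta=0$ if there is none. Successive buffers with maturities $\tau<\tau'$ satisfy $b_\tau\le b_{\tau'}/R^4$, since the level of the second lies between these two numbers. Hence
\begin{equation}\label{zeta}
\zeta<\ell,\qquad\sum_{\text{earlier buffers }\tau}b_\tau\le2\zeta .
\end{equation}

The \emph{shortfall} of a stretch with net trade $x$ is $x_+-\Rev$. It is subadditive when stretches are concatenated.

\begin{lemma}[Shortfall of a thread]\label{short}
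Consider a cell of level $\ell$. A stretch that ends just before this cell opens has shortfall at most $(\ell+\zeta)/2\le\ell$. The same bound holds for a stretch that ends inside the cell, if the cell is a pool. If it is a buffer, such a stretch has shortfall at most $\ell+w\le60R^2\ell$.
\end{lemma}

\begin{proof}
Split the stretch into buffers and maximal runs of pools. By Lemma~\ref{pool}(b), a run of pools has shortfall at most half its last depth. By Lemma~\ref{buffer}(a), an earlier buffer $(\tau',\ell')$ with window $w'$, together with the run before it, has shortfall at most $w'+\ell'/2\le2b_{\tau'}/R^2$. By \eqref{zeta}, these terms sum to at most $4\zeta/R^2\le\zeta/2$. The final run of pools adds at most $\ell/2$, and a final buffer adds at most $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{loss}]
The cell in round $t$ has level at most $b_t$. Taking expectations in Lemma~\ref{short} gives the first claim. For the second, the pools with maturity at least $t$ and depth at most $R^3X$ have mass
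\[
\sum_{\tau\ge t}\gamma_\tau\ln_+\frac X{\sqrt\tau}\ \ge\ \frac{\Lambda(t,X)}{1+25/R}\ \ge\ 1,
\]
because the summand is nonincreasing in $\tau$.
\end{proof}

For no arbitrage, define
\[
G_\tau(x)=\int_{R^3\sqrt\tau}^{b_\tau}\tfrac12\min(W,x^2/W)\,\frac{dW}W .
\]
Clearly $G_\tau(x)\le b_\tau/2$ and $G_\tau(x)\le x^2/(2R^3\sqrt\tau)$. The function is even, and for $x>0$ its derivative lies between $0$ and $\int_x^\infty xW^{-2}\,dW=1$. Applying the quadratic bound at $x=2w=2R\sqrt\tau$, we obtain
\begin{equation}\label{G}
G_\tau(x)\le(|x|-2w)_++2\sqrt\tau/R .
\end{equation}

Fix $s<t$ and write $x_u=q_u-q_s$. To each cell of the thread whose maturity $\tau$ lies in $(s,t]$, assign the \emph{balance}
\[
+\tfrac12G_\tau(x_\tau)\ \text{ for a buffer},
\qquad
-\Bigl(1+\frac{2\zeta}W\Bigr)\cdot\tfrac12\min(W,x_\tau^2/W)\ \text{ for a pool of depth }W.
\]
Let $\Sigma_u$ be the sum of the balances with maturity in $(s,u]$.

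\begin{lemma}[Accounting along a thread]\label{account}
For some $\theta\in[0,1]$, the revenue of the thread satisfies $\Rev(s,t]\ge\theta x_t+\Sigma_t$.
\end{lemma}

\begin{proof}
We show by induction that at each maturity $\tau\in(s,t]$, with closing price $z'$,
\begin{equation}\label{ind}
\Rev(s,\tau]\ge z'x_\tau+\Sigma_\tau .
\end{equation}
Let $u$ be the previous maturity in $(s,t]$, or $u=s$ if there is none. Let $z$ be the quote in round $u+1$. In both cases $\Rev(s,u]\ge zx_u+\Sigma_u$. A buffer of maturity $\tau'$ has balance at most $b_{\tau'}/4$, so \eqref{zeta} gives $\Sigma_u\le\zeta/2$.

\emph{The cell is a pool of depth $W$.} Lemma~\ref{pool}(a) gives
\[
\Rev(s,\tau]\ge zx_\tau+\tfrac W2(z'-z)^2+\Sigma_u\ge z'x_\tau-\frac{x_\tau^2}{2W}+\Sigma_u .
\]
Lemma~\ref{short} gives a second bound,
\[
\Rev(s,\tau]\ge z'x_\tau-\frac{W+\zeta}2\ge z'x_\tau-\frac W2-\zeta+\Sigma_u .
\]
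The better of the two implies \eqref{ind}.

\emph{The cell is a buffer of level $\ell\le\sqrt\tau/R$.} Lemma~\ref{short} gives $\Rev(s,u]\ge\frac12x_u+\frac12|x_u|-\ell$. Adding Lemma~\ref{buffer}(b) for the stretch $(u,\tau]$ and then using \eqref{G},
\[
\Rev(s,\tau]\ge\tfrac12x_\tau+\tfrac12(|x_\tau|-2w)_++\frac{2\sqrt\tau}R
\ge\tfrac12x_\tau+\tfrac12G_\tau(x_\tau)+\frac{\sqrt\tau}R .
\]
Since $\sqrt\tau/R\ge\zeta\ge\Sigma_u$ and $z'=\frac12$, this implies \eqref{ind}.

Finally, let $u$ be the last maturity in $(s,t]$, or $s$ if there is none, and let $\theta$ be the quote in round $u+1$. By Lemma~\ref{pool}(a) or Lemma~\ref{buffer}(a), $\Rev(u,t]\ge\theta(x_t-x_u)$. Adding this to the bound at $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{noarb}]
Since $\theta x_t\ge\min(0,x_t)$, it suffices to show that $\E\Sigma_t\ge0$.

First condition on the thread using a given pool cell $(\tau,W)$. If this cell lies in $\mathcal A_1$, then $\zeta=0$. Otherwise it was drawn after the unique round $u$ with $b_u<W\le b_{u+1}$. That draw was independent of the past. So the preceding cell is distributed in proportion to $d\ell/\ell$ over the cells of maturity $u$ and level at most $b_u$. The buffers among these have weight $2\kappa\le4$ and give $\zeta=b_u$. The pools have weight $\ln(b_u/(R^3\sqrt u))\ge R$, and a pool of depth $\ell$ gives $\zeta<\ell$. Therefore
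\[
\E[\zeta\mid(\tau,W)]\le\frac1R\Bigl(4b_u+\int_0^{b_u}\ell\,\frac{d\ell}\ell\Bigr)\le\frac{5W}R,
\qquad\text{so}\qquad
\E\Bigl[1+\frac{2\zeta}W\Bigm|(\tau,W)\Bigr]\le\kappa .
\]

Now fix $\tau\in(s,t]$, and note that $x_\tau$ is not random. The expected balance from pools of maturity $\tau$ is at least $-\kappa\gamma_\tau G_\tau(x_\tau)$. All buffers of maturity $\tau$ lie in $\mathcal A_\tau$, so their expected balance is $2\kappa\gamma_\tau\cdot\frac12G_\tau(x_\tau)$. The sum is nonnegative for each $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{slip}]
The payment of each component is convex and differentiable. Its derivative lies in $[0,1]$, equals the quote at zero, and tends to $0$ and $1$ at $-\infty$ and $+\infty$. Dominated convergence passes these properties to the expectation.

By Lemmas~\ref{pool} and~\ref{buffer}(c), the slippage bound holds with
\[
\sigma_t=\sum_{\tau\ge t}\gamma_\tau\Bigl[\frac1{2R^3\sqrt\tau}
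+\frac\kappa{\sqrt{2\pi(\tau-t+1)}}+\frac\kappa{2R\sqrt\tau}+\frac\kappa{\tau-t+1}\Bigr]
+2\kappa\gamma_t\Bigl(1+\frac{3\sqrt t}R\Bigr).
\]
The first term in brackets is $\int_{R^3\sqrt\tau}^\infty dW/(2W^2)$ and accounts for the pools. Put $g=t\gamma_t$, so that $\gamma_\tau\le g/\tau$ for $\tau\ge t$. As $t\to\infty$,
\[
\sum_{\tau\ge t}\frac1{\tau\sqrt{\tau-t+1}}\le\int_0^\infty\frac{dk}{(t-1+k)\sqrt k}=\frac\pi{\sqrt{t-1}},
\]
while $\sum_{\tau\ge t}\tau^{-3/2}\sim2/\sqrt t$ and $\sum_{\tau\ge t}1/(\tau(\tau-t+1))=O(\ln t/t)$. Using $\kappa\le2$ and $15\le12\sqrt{\pi/2}$,
\[
\sigma_t\le\frac g{\sqrt t}\Bigl(\kappa\sqrt{\frac\pi2}+\frac{15}R+o(1)\Bigr)
\le\frac{1+22/R+o(1)}{1+25/R}\cdot\frac{\eps(t)}{2\sqrt t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tree}]
Let $\Rev^0,\Rev^1$ be the revenues of a node's children over $(s,t]$. The node's binary market sees net trade $\Rev^1-\Rev^0$. By Theorems~\ref{noarb} and~\ref{loss}, the node's revenue is at least $\min(\Rev^0,\Rev^1)$ and at least $\max(\Rev^0,\Rev^1)-60R^2b_t$. Induction up the tree gives no arbitrage and the loss bound.

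Let $s^0,s^1$ be the slippages of the children in round $t$, and let $u$ be the difference of their charges. The slippage of the node is
\[
(1-z_t)s^0+z_ts^1+\bigl(P_t(u)-z_tu\bigr)\ge0.
\]
For a trade of size at most one, $|u|\le1+\max(s^0,s^1)$. Leaves have zero slippage and $\sigma_t\to0$. By Theorem~\ref{slip} and induction, the slippage of the root is bounded in each round and is at most $(D+o(1))\sigma_t$, uniformly over the trades.

The function $\eps$ is monotone and $\eps(2t)/\eps(t)\to1$, so it is slowly varying. Karamata's theorem \cite[Proposition 1.5.8]{bgt} then gives $\sum_{t\le T}\eps(t)/(2\sqrt t)\sim\eps(T)\sqrt T\to\infty$. The strict inequality in Theorem~\ref{slip} completes the proof.
\end{proof}

\section{Proofs and Additional Results from Section 5}

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose a bundle of size one, with payoffs ranging from $m$ to $m+1$. Restrict trading to its multiples, and subtract $m$ per unit from its payoffs, quotes, and payments. This gives an arbitrage-free binary market maker with the same slippage and loss. We may therefore assume that the market is binary. All trades below are $\pm1$.

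Write $\eps_n=\eps(n)$, $L=2B(n)/\eta$, and $\nu=2S(n)/n$. Take $n$ so large that $n\ge T_0$, $B(n)\ge T_0$, $S(n)\le B(n)$, and $L+1+X\le n/2$. Slippage is nondecreasing, so a history of length $T$ has slippage at most $S(\max(T,n))$. Since $\Loss_T\le T$ always holds, a history of length at most $n$ has loss at most $B(n)$.

For a history $h$, let $M(h)=\sum_tp_tr_t$, which is revenue minus slippage. A \emph{round trip} is a stretch with zero net trade. By Axiom~\ref{ax}, the increments of $M$ over any disjoint round trips in a history of length $T$ satisfy
\begin{equation}\label{trips}
\sum\Delta M\ge-S(\max(T,n)).
\end{equation}

\medskip\noindent\textbf{1) Exhausting the savings.}
Let $c(h)=M(h)+\nu|h|$, where $|h|$ is the length of $h$. Call $h$ \emph{settled} if appending a round trip cannot decrease $c$. By \eqref{trips}, appending a round trip of length $k$ changes $c$ by at least $\nu k-S(\max(|h|+k,n))$, which tends to infinity. So some round trip, possibly empty, minimizes $c$. To \emph{settle} $h$ is to append such a minimizer. The result is settled, since two consecutive round trips form a round trip. A settling trip of length $k$ has $\Delta M\le-\nu k$.

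The trader proceeds as follows.
\begin{enumerate}
\item Settle the empty history. While the quote exceeds $\eta$, sell one share and settle. Call the resulting history $h_0$.
\item For $y=1,\dots,X$, buy one share and settle. Call the resulting history $h_y$.
\end{enumerate}
Suppose that, after some settling, the history has length $T$ and contains $N\le n/2$ trades outside the settling trips. By \eqref{trips}, $\nu(T-N)\le S(\max(T,n))$. If $T>n$, then $S(T)\le S(n)T/n=\nu T/2<\nu(T-N)$, a contradiction. So $T\le n$.

After $j\le L+1$ sales in the first phase, $M\le-\eta j$. The loss is then at least $\eta j-S(n)$, which forces $j\le L$. Thus the first phase ends after at most $L$ sales, $M(h_0)\le0$, and every $h_y$ has length at most $n$.

Let $\pi_y$ be the quote after $h_y$, and let $a_y=\frac1y\sum_{j<y}\pi_j$. Settling increases neither $M$ nor $c$, so
\begin{equation}\label{run}
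M(h_y)-M(h_0)\le ya_y,\qquad c(h_y)-c(h_0)\le ya_y+\nu y .
\end{equation}
We have $a_1=\pi_0\le\eta$. The loss after $h_X$ is at least $X-L-Xa_X-S(n)$ and at most $B(n)$. Hence $a_X\ge1-2L/X\ge1-\eta$.

\medskip\noindent\textbf{2) The quote stays near the average.}
Fix $1\le y<X$, and consider the following random continuation of $h_y$. Sell one share, and then make independent fair $\pm1$ trades until the inventory equals that of $h_y$ or that of $h_0$. Let $N_y$ be the number of trades in this continuation, and let $\Delta M$ be the increment of $M$ over it. By the gambler's ruin formulas, the second ending has probability $1/y$, and $\E N_y=y$. Quotes are bounded, so optional stopping gives $\E\Delta M=-\pi_y$.

Put $\psi(k)=\min(\nu k,S(n+k))$. In the first ending, the continuation is a round trip from the settled history $h_y$. Together with \eqref{trips}, this gives $\Delta M\ge-\psi(N_y)$. In the second ending, everything after the settled history $h_0$ is a round trip. Together with \eqref{trips} and \eqref{run}, this gives $\Delta M\ge-ya_y-\nu y-\psi(N_y)$. Taking expectations,
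\[
\pi_y-a_y\le\nu+\E\psi(N_y).
\]
Since $a_{y+1}-a_y=(\pi_y-a_y)/(y+1)$, we conclude that
\begin{equation}\label{sum}
1-2\eta\le\sum_{y=1}^{X-1}\frac{\nu+\E\psi(N_y)}{y+1}.
\end{equation}

\medskip\noindent\textbf{3) Estimating the excursions.}
Implied constants in this step are absolute. Since $\E\psi(N_y)\le\nu y$, the terms of \eqref{sum} with $y\le\sqrt n$ total at most $\nu\sqrt n=2\eps_n$.

Let $y>\sqrt n$. Let $N\ge N_y$ be the time at which the same walk, with the lower barrier removed, returns to the inventory of $h_y$. The first-return distribution of simple random walk \cite[Chapter III]{feller} is supported on even $k$, where
\[
\Pr(N=k)=\frac1{k-1}\binom k{k/2}2^{-k}=\sqrt{2/\pi}\,k^{-3/2}\bigl(1+O(1/k)\bigr).
\]
In particular $\Pr(N>k)=O(k^{-1/2})$. The function $\psi$ is nondecreasing and $\psi(k)/k$ is nonincreasing, so
\[
\psi(N_y)\le\psi(\min(N,y^2))+\psi(y^2)N_y/y^2 .
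\]
As $\psi(y^2)\le2\eps_ny$, the last term has mean $O(\eps_n)$. In the first term, the event $N>y^2$ contributes $O(\eps_n)$, and the event $N\le n$ contributes $O(\nu\sqrt n)=O(\eps_n)$. For $k>n$ we have $\psi(k)\le\eps(k)\sqrt k\,(1+n/k)$. The remaining contribution is therefore at most
\[
\sqrt{\frac2\pi}\sum_{\substack{n<k\le y^2\\k\text{ even}}}\frac{\eps(k)}k\Bigl(1+O\Bigl(\frac nk\Bigr)\Bigr)\le F(y)+O(\eps_n),
\qquad
F(y)=\frac1{\sqrt{2\pi}}\int_n^{y^2}\eps(t)\frac{dt}t .
\]
Also $\nu\le2\eps_n$. Since $F$ is increasing, \eqref{sum} gives
\[
1-2\eta\le\int_{\sqrt n}^XF(y)\frac{dy}y+O(\eps_n)\Bigl(1+\ln\frac X{\sqrt n}\Bigr).
\]
By Fubini's theorem, the integral equals $\Lambda(n,X)$.
\end{proof}

\begin{lemma}[Stability of the integral]\label{stable}
Let $\eps$ be as in Assumption~\ref{reg}, and let $A\ge1$.
\begin{enumerate}
\item[(a)] For all $n$ and $X>0$, we have $\sqrt{\Lambda(n,AX)}\le\sqrt{\Lambda(n,X)}+\sqrt{\eps(n)}\ln A$.
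\item[(b)] For all large $n$ and all $X\ge\sqrt n$, we have $\eps(n)\ln(X/\sqrt n)\le2A\eps(n)+6\Lambda(n,X)/A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $U=\ln(X/\sqrt n)$. Then $\Lambda(n,X)=f(U)$, where $f(U)=0$ for $U\le0$ and
\[
f(U)=\sqrt{2/\pi}\int_0^U(U-v)\,\eps(ne^{2v})\,dv\qquad\text{for }U\ge0 .
\]
We have $f(0)=f'(0)=0$ and $0\le f''\le\eps(n)$ almost everywhere. Integrating $(f'^2)'\le2\eps(n)f'$ gives $f'^2\le2\eps(n)f$. So $\sqrt f$ is $\sqrt{\eps(n)}$-Lipschitz, which is (a).

For large $n$ we have $\eps(ne^{2A})\ge\eps(n)/2$. If $U\ge2A$, restricting the integral to $v\le A$ gives $f(U)\ge\sqrt{2/\pi}\,AU\eps(n)/4\ge AU\eps(n)/6$. If $U<2A$, then (b) is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Suppose that $(S,B)$ is feasible. There are arbitrarily large $n$ with $\Lambda(n,B(n))\le1-\delta/2$ and $\eps(n)<\eps_0$. Apply Theorem~\ref{lower} with $\eta=\delta/16$, and note that $X\le5B(n)/\eta^2$. If $\eps_0$ is small in terms of $\delta$, Lemma~\ref{stable}(a) gives $\Lambda(n,X)\le1-\delta/4$. By Lemma~\ref{stable}(b), the error term is at most $C((1+2A)\eps_0+6/A)$. Choosing $A$ large and then $\eps_0$ small, both in terms of $\delta$, makes this less than $\delta/8$. The right side in Theorem~\ref{lower} is then less than $1-\delta/8=1-2\eta$, a contradiction.

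(ii) Let $R=100/\delta$ and $D=\lceil\log_2d\rceil$. Run the construction with $\tilde\eps=\min(\eps,\eps_0)/D$ in place of $\eps$, where $\eps_0$ is small enough for \eqref{wide}. For large $t$ we have $\tilde\eps(t)=\eps(t)/D$, and the corresponding integral satisfies $\tilde\Lambda(t,B(t))\ge1+\delta/2$. Put $X=B(t)/(60R^5D)$. By Lemma~\ref{stable}(a),
\[
\sqrt{\tilde\Lambda(t,X)}\ge\sqrt{1+\delta/2}-\sqrt{\eps_0/D}\,\ln(60R^5D)\ge\sqrt{1+\delta/4}=\sqrt{1+25/R}.
\]
Since $\ln D\le\sqrt D$, the second inequality holds once $\eps_0$ is small in terms of $\delta$ alone. Theorem~\ref{loss} now gives $60R^2Db_t\le B(t)$ for large $t$, and Theorem~\ref{tree} shows that $(S,B)$ is feasible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corK}]
For constant $\eps$ we have $\Lambda(n,K\sqrt n)=\eps\ln^2K/\sqrt{2\pi}$. Apply Theorem~\ref{main} with $\eps=(1\pm\delta)\sqrt{2\pi}/\ln^2K$, which is below $\eps_0$ for large $K$. Feasibility is monotone in $\eps$, and $\delta$ is arbitrary.
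\end{proof}

\begin{proof}[Proof of Corollary~\ref{corA}]
Take $\eps(t)=c/\ln^2\max(t,e^4)$, which satisfies Assumption~\ref{reg} and tends to zero. For $n\ge e^4$ and $\frac12<\alpha\le1$, the substitution $t=n^u$ gives
\[
\Lambda(n,n^\alpha)=\frac c{\sqrt{2\pi}}\int_1^{2\alpha}\frac{\alpha-u/2}{u^2}\,du=\frac c{c_\alpha}.
\]
Theorem~\ref{main} gives the first claim.

If the worst-case loss is $o(T)$, it is bounded by a nondecreasing function $B$ with $\sqrt t\le B(t)=o(t)$. Then $\Lambda(n,B(n))\le\Lambda(n,n)=c/c_1$ for large $n$. So slippage $c\sqrt T/\ln^2T$ is infeasible for every $c<c_1$. The constant cannot be increased, because $c_\alpha\to c_1$ as $\alpha\uparrow1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corV}]
For every $K$ we have $V(\lambda)\le\lambda\eps^*(K)+K$. Taking $K=\lambda/\ln^3\lambda$ and using Corollary~\ref{corK} gives the upper bound. In particular $V(\lambda)<\lambda$ for large $\lambda$.

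Conversely, let $V(\lambda)<v<\lambda$. Both terms of the objective are nonnegative, so $(v\sqrt T/\lambda,\ \lambda\sqrt T)$ is feasible. Hence $v\ge\lambda\eps^*(\lambda)$, and Corollary~\ref{corK} gives the lower bound.
\end{proof}

\end{document}
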